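# A Cube-Root Law for the Initialization Sensitivity of Entropic Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Vansover-Hager, Schliserman, Schlisselberg and Koren recently showed that $T$ steps of KL-regularized Mirror Descent (MD) with step size $\eta$ can amplify an initial perturbation by $e^{\Theta(\eta T)}$. Their mechanism reaches this factor only if some initial weight is exponentially small. We ask how sensitive the method is from the uniform distribution in a given dimension $d$. For convex, $1$-Lipschitz, $1$-smooth objectives, $\eta\le1$ and $d\ge\eta T$, we prove that the worst-case amplification is
$$\exp\Big(\Theta\big(\min\{\eta T,\ \log d+(\eta T\log d)^{1/3}\}\big)\Big),$$
and that it persists until the outputs are a constant distance apart. In polynomial dimension, the previous lower bound was polynomial and the previous upper bound was exponential. Our upper bound holds in every dimension, so from the uniform start exponential amplification requires exponential dimension. We also show that six coordinates already allow amplification $\exp(\Omega((\eta T)^{1/4}))$.

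## 1 Introduction

Mirror Descent with the negative entropy regularizer, also called exponentiated gradient, minimizes a function $F$ over the probability simplex by the update
$$w_{t+1}(i)\ \propto\ w_t(i)\,e^{-\eta\nabla F(w_t)(i)}. \tag{1}$$
It is usually started at the uniform distribution, from which its optimization error depends only logarithmically on the dimension (Beck and Teboulle, 2003).

Vansover-Hager et al. (2026) studied how this method responds to a perturbed starting point. Writing $\tau=\eta T$, they proved that the amplification is at most $e^{O(\tau)}$. They also showed that linear objectives achieve $\Omega(\min\{e^\tau,1/w_0^{\min}\})$, where $w_0^{\min}$ is the smallest initial weight. This determines the worst case over all initializations.

At the uniform initialization, however, the lower bound stops growing once $\tau=\log d$, which is just when the optimization guarantee $O(\log d/\tau)$ becomes informative. Does the sensitivity keep growing after that point? A linear objective can use a small coordinate only once. A nonlinear convex objective might exploit small coordinates repeatedly, but convexity also forces the trajectory to slow down.

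We show that these two effects balance at a cube root. For $d\ge\tau$, the logarithm of the worst-case amplification passes through three regimes:

| Horizon | $\tau\le\log d$ | $\log d\le\tau\le\log^2d$ | $\tau\ge\log^2d$ |
|---|---|---|---|
| Log-amplification | $\Theta(\tau)$ | $\Theta(\log d)$ | $\Theta((\tau\log d)^{1/3})$ |

Linear objectives are thus essentially the worst ones until $\tau\approx\log^2d$. Beyond that horizon, a different source of instability takes over.

### 1.1 Summary of contributions

- For convex $L$-smooth objectives and $\eta\le1/L$, we bound the amplification at any initialization by $(2/w_0^{\min})\exp\big(12(L\tau\log(2/w_0^{\min}))^{1/3}\big)$ (Theorem 2).
- For every $d\ge\tau$, we give a lower bound at the uniform initialization whose exponent matches up to an absolute constant, including the dependence on $d$. It covers every $\varepsilon\le1/2$ and saturates at a constant distance (Theorem 4).
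- For every $d\ge6$, we show that an $\varepsilon$-perturbation of the uniform initialization can grow to $\Omega(\min\{\log^{-3}(1/\varepsilon),\ \varepsilon e^{\Omega(\tau^{1/4})}\})$ (Theorem 5). Superpolynomial instability therefore needs neither high dimension nor a small initial weight.

### 1.2 Related work

**Stability of first-order methods.** Gradient Descent is nonexpansive on smooth convex objectives, which underlies the stability analysis of Hardt et al. (2016). Attia and Koren (2021) introduced initialization stability and proved exponential lower bounds for Nesterov's method. Dahl et al. (2026) prove reproducibility guarantees for stochastic MD under compatibility conditions that do not cover entropy on the simplex.

**Instability of MD.** Asi et al. (2021) observed that one step of (1) can be expansive. The closest work to ours is Vansover-Hager et al. (2026), whose entropy bounds we recall in Section 2. They also construct exponentially unstable well-conditioned instances, with a regularizer designed for the given horizon. Here the regularizer is fixed and only the objective can be chosen. Our six-dimensional example borrows their idea of a clock coordinate.

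**Techniques.** Our upper bound starts from the standard descent inequality for MD (see Lu et al., 2018). It measures perturbations in a time-varying norm, as in contraction analysis (Lohmiller and Slotine, 1998). Our lower bounds prescribe two trajectories and recover the objective from the interpolation theorem of Taylor et al. (2017). Activating coordinates one after another is familiar from the oracle lower bounds in Nesterov (2004).

## 2 Preliminaries

**Setting.** Let $\Delta_d^\circ$ be the open simplex and $w^{\rm unif}$ its center. Objectives are differentiable. Unless stated otherwise, Lipschitzness and smoothness refer to $\ell_1$, so $L$-smoothness means $\|\nabla F(w)-\nabla F(w')\|_\infty\le L\|w-w'\|_1$. Products, quotients, roots and maxima of vectors are coordinatewise. The letters $c,C$ denote positive constants that may change between occurrences.

**Initialization stability.** Let $A(w_0)=w_T$ be the output of (1), and define
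$$\delta_A(w_0,\varepsilon)=\sup\{\|A(w_0)-A(w_0')\|_1:\ w_0'\in\Delta_d^\circ,\ \|w_0-w_0'\|_1\le\varepsilon\}.$$
Given $d,\eta,T$, let $S(\varepsilon)$ be the supremum of $\delta_A(w^{\rm unif},\varepsilon)$ over convex, $1$-Lipschitz, $1$-smooth objectives. For $d\ge2$ and $\varepsilon\le1/2$, Theorems 2 and 3 of Vansover-Hager et al. (2026) give
$$\tfrac15\min\{1,\ \varepsilon e^\tau,\ \varepsilon d\}\ \le\ S(\varepsilon)\ \le\ \min\{2,\ \varepsilon e^{6\tau}\}. \tag{2}$$

**Interpolation.** We use the following characterization of smooth convex data.

**Lemma 1** (Taylor et al., 2017). *Let $(z_i,g_i,f_i)$ be finitely many triples in $\mathbb R^n\times\mathbb R^n\times\mathbb R$. There is a convex $\Phi:\mathbb R^n\to\mathbb R$ that is $L$-smooth in $\ell_2$ and satisfies $\Phi(z_i)=f_i$ and $\nabla\Phi(z_i)=g_i$ if and only if*
$$f_i-f_j-\langle g_j,z_i-z_j\rangle\ge\tfrac1{2L}\|g_i-g_j\|_2^2\qquad\text{for all }i,j.$$

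## 3 Subexponential Stability in Entropic Geometry

The upper bound in (2) does not use convexity. With convexity, the exponent drops to a cube root.

**Theorem 2.** *Let $F$ be convex and $L$-smooth, with $L>0$, and let $0<\eta\le1/L$. For every $w_0\in\Delta_d^\circ$, $T\ge1$ and $\varepsilon>0$,*
$$\delta_A(w_0,\varepsilon)\le\frac{2\varepsilon}{w_0^{\min}}\exp\left(12\Big(\eta LT\log\frac2{w_0^{\min}}\Big)^{1/3}\right).$$

It is natural to measure a dual perturbation by its variance under $w_t$. Convexity makes each step nonexpansive in this norm, but the norm itself changes quickly when a small coordinate grows. We therefore replace $w_t$ by a slowly growing envelope that anticipates future growth. The error from doing so is controlled by the Hellinger movement $\sigma_t=\|\sqrt{w_{t+1}}-\sqrt{w_t}\|_2$.

**Lemma 3.** *Under the assumptions of Theorem 2, $\sum_{t<T}(t+1)\sigma_t^2\le3\log(1/w_0^{\min})$.*

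*Proof.* For every $z\in\Delta_d^\circ$, the update satisfies
$$\eta\langle\nabla F(w_t),w_{t+1}-z\rangle=\mathrm{KL}(z\|w_t)-\mathrm{KL}(z\|w_{t+1})-\mathrm{KL}(w_{t+1}\|w_t).$$
Convexity, smoothness and Pinsker's inequality then give
$$\eta\big(F(w_{t+1})-F(z)\big)\le\mathrm{KL}(z\|w_t)-\mathrm{KL}(z\|w_{t+1}).$$
Take $z=w_t$ and use $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$ to get $\sigma_t^2\le\eta(F(w_t)-F(w_{t+1}))$. Summing by parts and then taking $z=w_T$,
$$\sum_{t<T}t\sigma_t^2\le\eta\sum_{t<T}\big(F(w_{t+1})-F(w_T)\big)\le\mathrm{KL}(w_T\|w_0)\le\log(1/w_0^{\min}).$$
Finally, $\sigma_0^2\le\mathrm{KL}(w_1\|w_0)\le\log(1/w_0^{\min})$, and $t+1\le2t$ for $t\ge1$. ∎

*Proof of Theorem 2.* Put $\Lambda=\log(2/w_0^{\min})$ and $Q=(\eta LT\Lambda)^{1/3}$. The claim is trivial if $\varepsilon>w_0^{\min}$. Otherwise, every point between $w_0$ and an admissible $w_0'$ has all coordinates at least $e^{-\Lambda}$. It suffices to bound the derivative of $A$ at such points by $e^{\Lambda+12Q}$.

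We may assume that $F$ is $C^2$. Indeed, the trajectories in question lie in a compact subset of $\Delta_d^\circ$. Near that set, mollification preserves convexity and $L$-smoothness and approximates $\nabla F$ uniformly.

Fix one such trajectory $(w_t)$. Let $v_t$ be the derivative of $w_t$ in an initial tangent direction $v_0$, and put $\xi_t=v_t/w_t$. Up to an additive constant vector,
$$\xi_{t+1}=\xi_t-\eta h_t,\qquad h_t=\nabla^2F(w_t)v_t .$$
Shift $h_t$ by a constant so that its maximum and minimum sum to zero. Then $\|h_t\|_\infty=\langle h_t,(e_i-e_j)/2\rangle$ for some $i,j$. Cauchy–Schwarz for the Hessian form gives
$$\|h_t\|_\infty^2\le L\langle h_t,v_t\rangle. \tag{3}$$

**The envelope.** Let $\ell_t=\sqrt{(t+1)T}/(4Q)$, and define backward in time
$$p_T=w_T,\qquad p_t=\max\{w_t,\ (1+1/\ell_t)^{-2}p_{t+1}\},\qquad\rho_t=\|\sqrt{p_t}-\sqrt{w_t}\|_2 .$$
Coordinatewise, $0\le(1+1/\ell_t)(\sqrt{p_t}-\sqrt{w_t})\le|\sqrt{p_{t+1}}-\sqrt{w_t}|$. Hence $(1+1/\ell_t)\rho_t\le\rho_{t+1}+\sigma_t$. Squaring, applying Cauchy–Schwarz and using $\ell_t\le\ell_{t+1}$, we get
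$$(\ell_t+1)\rho_t^2\le\ell_{t+1}\rho_{t+1}^2+\ell_t^2\sigma_t^2 .$$
This telescopes, and $\rho_T=0$. By Lemma 3 and the choice of $\ell_t$,
$$\eta L\sum_{t<T}\rho_t^2\le\eta L\sum_{t<T}\ell_t^2\sigma_t^2\le\frac{3Q}{16},\qquad\sum_{t<T}\frac1{\ell_t}\le8Q. \tag{4}$$

**One step.** Let $V_t=\min_{a\in\mathbb R}\sum_ip_t(i)(\xi_t(i)-a)^2$. Since $p_t\ge w_t$, we have $\|v_t\|_1^2\le\operatorname{Var}_{w_t}(\xi_t)\le V_t$. By (3), also $\|h_t\|_\infty\le L\sqrt{V_t}$.

Drop the index $t$, and let $\zeta=\xi-a$ for the minimizing $a$. Then $\langle p,\zeta\rangle=0$ and $v=w(\zeta-\langle w,\zeta\rangle)$, so
$$p\zeta-v=(p-w)\zeta-\langle p-w,\zeta\rangle w .$$
As $0\le p-w\le2\sqrt p(\sqrt p-\sqrt w)$, this gives $\|p\zeta-v\|_1\le4\rho\sqrt V$. Also $\sum_ip(i)\le(1+\rho)^2\le\frac32+3\rho^2$. Using (3) and $\eta L\le1$,
$$\begin{aligned}
\sum_ip(i)\big(\zeta(i)-\eta h(i)\big)^2
&\le V-\frac{2\eta}L\|h\|_\infty^2+8\eta\rho\sqrt V\|h\|_\infty+\eta^2\big(\tfrac32+3\rho^2\big)\|h\|_\infty^2\\
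&\le V-\frac\eta{2L}\|h\|_\infty^2+8\eta\rho\sqrt V\|h\|_\infty+3\eta L\rho^2V\\
&\le(1+35\eta L\rho^2)V .
\end{aligned}$$
Therefore $V_{t+1}\le(1+1/\ell_t)^2(1+35\eta L\rho_t^2)V_t$, and (4) yields $V_T\le e^{24Q}V_0$. All entries of $p_0$ are at most $1$, so $V_0\le e^{2\Lambda}\|v_0\|_1^2$. Thus $\|v_T\|_1\le e^{\Lambda+12Q}\|v_0\|_1$. ∎

## 4 Instability in Polynomial Dimension

Our main result shows that the cube root in Theorem 2, and the logarithm inside it, are both necessary.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $0<\eta\le1$, $T\ge1$, $\tau=\eta T$ and $d\ge\max\{2,\tau\}$, and set*
$$E=\min\{\tau,\ \log d+(\tau\log d)^{1/3}\}.$$
*Then for every $\varepsilon\in(0,1/2]$,*
$$c\min\{1,\varepsilon e^{cE}\}\ \le\ S(\varepsilon)\ \le\ C\min\{1,\varepsilon e^{CE}\}.$$
*The upper bound holds for all $d\ge2$.*

For example, take the usual step size $\eta=\sqrt{\log d/T}$, with $d\ge T$ polynomial in $T$. The worst-case amplification is then $\exp(\Theta(T^{1/6}\sqrt{\log d}))$, whereas (2) only places it between $\Omega(d)$ and $\exp(O(\sqrt{T\log d}))$.

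The upper bound follows from (2) and Theorem 2. We outline the lower bound here and prove it in Appendix A.

*Proof sketch.* We partition the coordinates into groups and store the perturbation as an imbalance between the two halves of one group, the *carrier*. A convex objective can halve the imbalance of a carrier while creating twice the original imbalance in a group that is fifty times lighter. The lighter group then grows and becomes the next carrier. After $N$ such handovers, the imbalance has grown by $2^N$.

If carriers have mass about $m$, smoothness makes each handover use about $1/m$ of the horizon $\tau$. So we need $m\tau\gtrsim N$. To make the whole motion consistent with a single convex function, we let former carriers keep growing, by about $m/\log d$ per handover. Their total mass is of order $mN^2/\log d$, which must be at most $1$. The two constraints meet at $N\asymp(\tau\log d)^{1/3}$. Former carriers retain half of their imbalance, so the final separation can reach a constant.

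## 5 Instability in Fixed Dimension

The preceding construction uses a new group for each handover. At some cost in the exponent, two groups can instead pass the perturbation back and forth.

**Theorem 5.** *There is an absolute constant $c>0$ such that for all $d\ge6$, $0<\eta\le1$, $T\ge1$ and $\varepsilon\in(0,1/2]$,*
$$S(\varepsilon)\ge c\min\left\{\frac1{\log^3(1/\varepsilon)},\ \varepsilon\,e^{c(\eta T)^{1/4}}\right\}.$$

For $d=6$, the entropy is well conditioned near $w^{\rm unif}$, and linear objectives amplify perturbations there by at most a constant. The objective in Theorem 5 first drives the two groups toward the boundary and then makes their masses oscillate. Thus the conditioning at the initial point does not by itself control stability. The proof is in Appendix B.

## 6 Discussion and Limitations

For $d\ge\tau$, Theorem 4 determines the precision needed to reproduce a run of entropic MD from the uniform distribution. In the worst case, $\log(1/\varepsilon)=\Theta(1+E)$ is necessary and sufficient to keep the output within a small constant distance.

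**Open questions.** In fixed dimension $d\ge6$, our results place the power of $\tau$ in the exponent between $1/4$ and $1/3$, and we do not know its value. We also do not know the smallest dimension with superpolynomial sensitivity.

**Limitations.** The hard objectives depend on $d,\eta,T$ and $\varepsilon$, and they are obtained by interpolation rather than from a standard loss. The perturbations are adversarial. Step sizes above $1/L$ are not covered by Theorem 2.

## Appendix A. Proofs for Section 4

We first reduce the lower bound to the design of a curve of group masses, and then construct that curve. In both appendices time is continuous, with one handover per unit of time. The resulting MD trajectories are exact samples of the curves.

### A.1 From relays to objectives

Write $\omega(s)=\min\{|s|,1\}$.

**Definition (Relay).** Let $N\ge1$ be an integer and $m>0$. Consider a curve $x:[0,3N+1]\to\Delta_n^\circ$ of the form $x_j(t)\propto e^{y_j(t)}$, whose *rate* $\gamma=y'$ is Lipschitz, together with *carrier* indices $j_N,\dots,j_{3N}$. For integers $N\le k<3N$ and $t\in[k,k+\frac12]$, put $J(t)=\{j_k,j_{k+1}\}$. At all other times put $J(t)=\emptyset$. Let
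$$W(t,u)=m+\sum_{j\in J(t)}|x_j'(u)| .$$
These data form a *$K$-relay* if the following conditions hold.

- **(R1)** $\|\gamma\|_\infty\le K$, and $\|\gamma'\|_1\le K$ almost everywhere.
- **(R2)** For $N\le k<3N$ and $t\in[k,k+\frac12]$, we have $m/K\le x_{j_k}(t)\le Km$ and $x_{j_k}(t)\ge50\,x_{j_{k+1}}(t)$.
- **(R3)** For all $t,u\in[0,3N]$ and $r\in[0,\frac14]$,
$$\operatorname{sgn}(u-t)\,\big\langle\gamma(t+r)-\gamma(u+r),\,x'(u)\big\rangle\ge\omega(u-t)\,W(t,u)/K .$$
- **(R4)** Each $d\,x_j(0)$ is an integer, and it is even if $j$ is a carrier.

**Lemma 6.** *For each $K\ge1$ there are $c_K,C_K>0$ with the following property. If a $K$-relay exists, $\eta\le1$ and $m\tau\ge C_KN$, then for every $\varepsilon>0$,*
$$S(\varepsilon)\ge c_K\min\{1,2^N\varepsilon\}\sum_{j\in\{j_{2N},\dots,j_{3N}\}}x_j(3N).$$

*Proof.* In this proof $c,C$ depend only on $K$. Set $h=3N/T$ and $P=\eta/h=\tau/(3N)$. By (R2), $m\le K$. Taking $C_K$ large therefore makes both $mP$ and $P$ as large as we need. In particular, $h\le\frac14$.

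By (R1), $|x_j'|\le2Kx_j$. Together with (R2), this gives
$$W(t,u)\le Cm\qquad\text{whenever }|u-t|\le1. \tag{5}$$

**The imbalance.** Fix a smooth nondecreasing function $\beta$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Let $a\in(0,\frac12]$ be small in terms of $K$. The constants in (6)–(9) will not depend on $a$. Put $a_k=\min\{a,2^{k-N}\varepsilon\}$.

Set $\xi(t)=a_Ne_{j_N}$ for $t\le N$. For $N\le k<3N$ and $t\in[k,k+1]$, set
$$\xi(t)=\xi(k)+\beta(t-k)\Big(-\frac{a_k}2e_{j_k}+\nu_ke_{j_{k+1}}\Big),\qquad\nu_k=a_{k+1}-\xi_{j_{k+1}}(k).$$
Keep $\xi$ constant after time $3N$. By induction, $\xi_{j_k}(k)=a_k$, all entries of $\xi(k)$ lie in $[0,a_k]$, and $0\le\nu_k\le2a_k$. Since $(a_k)$ is nondecreasing, also $\xi_{j_k}(3N)\ge a_k/2$ for every $k$.

**Two trajectories.** Split each carrier $j$ into two halves, with masses
$$z_{j,\pm}=x_je^{\kappa_{j,\pm}},\qquad\kappa_{j,\pm}=\pm\xi_j-\log(2\cosh\xi_j).$$
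These sum to $x_j$. For the other groups let $z_j=x_j$ and $\kappa_j=0$. Then $z\propto e^\theta$ with $\theta=y+\kappa$, where $y_j$ is repeated on both halves. For $t\in[0,3N]$ define
$$G(t)=\frac{\theta(t+h)-\theta(t)}h,\qquad g(t)=-\frac{G(t)}P,\qquad f(t)=\int_0^t\langle g(u),z'(u)\rangle\,du .$$
By construction, $z(t+h)\propto z(t)e^{-\eta g(t)}$. Let $\tilde z,\tilde G,\tilde g$ be obtained by swapping the halves of every carrier. We will interpolate the triples $(z,g,f)$ and $(\tilde z,\tilde g,f)$ at times $0,h,\dots,Th$.

**Pairs on the same trajectory.** Define
$$\begin{aligned}
D(s,t)&=P\big(f(s)-f(t)-\langle g(t),z(s)-z(t)\rangle\big)=\int_t^s\langle G(t)-G(u),z'(u)\rangle\,du,\\
M(s,t)&=\Big|\int_t^s\omega(u-t)W(t,u)\,du\Big|\ \ge\ \tfrac m2|s-t|\,\omega(s-t).
\end{aligned}$$
The contribution of $y$ to the integrand of $D$ is the average over $r\in[0,h]$ of the inner product in (R3).

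The contribution of $\kappa$ to $G(t)-G(u)$ is supported on the halves of $J(t)\cup J(u)$, and its entries have size at most $Ca\,\omega(u-t)$. Moreover $|z_{j,\pm}'(u)|\le|x_j'(u)|+Cm$, because $\xi_j'(u)\ne0$ only when $j\in J(u)$, and then $x_j(u)\le Km$. Using (5) for the indices in $J(u)$, we see that $\kappa$ changes the integrand by at most $Ca\,\omega(u-t)W(t,u)$. For small $a$, therefore,
$$D(s,t)\ge M(s,t)/(2K). \tag{6}$$
Since $G$ is bounded in $\ell_\infty$ and Lipschitz in $\ell_1$,
$$m\|G(s)-G(t)\|_2^2\le Cm|s-t|\,\omega(s-t)\le CM(s,t). \tag{7}$$

**Pairs on different trajectories.** Let $q(t)=-(\xi(t+h)-\xi(t))/h$ and $v=x\tanh\xi$. Then $z_{j,\pm}-\tilde z_{j,\pm}=\pm v_j$ and $G_{j,+}-G_{j,-}=-2q_j$. Hence
$$\tilde D(s,t):=P\big(f(s)-f(t)-\langle g(t),\tilde z(s)-z(t)\rangle\big)=D(s,t)+2\langle q(t),v(s)\rangle .$$
The vector $q(t)$ vanishes unless $t\in[k,k+\frac12]$ for some $N\le k<3N$. In that case $q(t)=\chi\,(\frac{a_k}2e_{j_k}-\nu_ke_{j_{k+1}})$ for a scalar $0\le\chi\le C$. By (R2) and the bounds $\frac45s\le\tanh s\le s$ on $[0,\frac12]$,
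$$\langle q(t),v(t)\rangle\ge\chi a_k^2\Big(\tfrac15x_{j_k}(t)-4x_{j_{k+1}}(t)\Big)\ge c\,\chi a_k^2m\ge cm\|q(t)\|_2^2 . \tag{8}$$
As above, $|v_j'(u)|\le Ca(|x_j'(u)|+m)$. Consequently,
$$|\langle q(t),v(s)-v(t)\rangle|\le Ca\|q(t)\|_2\Big|\int_t^sW(t,u)\,du\Big|\le Ca\big(m\|q(t)\|_2^2+M(s,t)\big). \tag{9}$$
For $|s-t|\le1$, the last step uses (5) and the AM–GM inequality. For $|s-t|>1$, it uses $\|q(t)\|_2\le C$ and the bound $Cm+M\le CM$ on the integral.

For small $a$, inequalities (6), (8) and (9) give $\tilde D(s,t)\ge c(M(s,t)+m\|q(t)\|_2^2)$. Combining this with (6), (7) and $\|G(t)-\tilde G(t)\|_2^2=8\|q(t)\|_2^2$, we obtain
$$\frac{D(s,t)}P\ge c\,mP\|g(s)-g(t)\|_2^2,\qquad\frac{\tilde D(s,t)}P\ge c\,mP\|\tilde g(s)-g(t)\|_2^2 .$$
The remaining pairs follow by swapping halves. Once $c\,mP\ge1$, Lemma 1 gives a convex interpolant $\Phi$ that is $\frac12$-smooth in $\ell_2$. On the simplex, $\|\nabla\Phi\|_\infty\le\|g(0)\|_\infty+\sqrt2/2\le1$ for large $P$.

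**Lifting to $d$ coordinates.** By (R4), we can partition $\{1,\dots,d\}$ into blocks of sizes $d\,x_j(0)$ and halve the carrier blocks. Let $\Pi$ sum the coordinates in each resulting block, and set $F(w)=\Phi(\Pi w)$. Since $\|\Pi w\|_2\le\|w\|_1$ and $\|\Pi^\top g\|_\infty=\|g\|_\infty$, the function $F$ is convex, $1$-Lipschitz and $1$-smooth on the simplex. The map $\Pi$ sends MD trajectories of $F$ to MD trajectories of $\Phi$.

Spread $z(0)$ and $\tilde z(0)$ evenly within blocks. Both resulting initializations are at distance $x_{j_N}(0)\tanh a_N\le\varepsilon$ from $w^{\rm unif}$. Their outputs are at distance at least
$$\|z(3N)-\tilde z(3N)\|_1=2\sum_jx_j(3N)\tanh\xi_j(3N)\ge\tfrac45\,a_{2N}\sum_{j\in\{j_{2N},\dots,j_{3N}\}}x_j(3N).$$
One of the two outputs is at least half this far from $A(w^{\rm unif})$. ∎

### A.2 Proof of Theorem 4

Only the lower bound remains. Let $C_0$ be a large absolute constant. If $\tau\le C_0\log^2d$, then $E\le C\min\{\tau,\log d\}$, and the claim follows from (2). Assume therefore that $C_0\log^2d\le\tau\le d$.

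**Construction.** Set
$$\lambda=\frac{\log d}{24},\qquad b=\frac B\lambda,\qquad N=\lfloor c_1(\tau\lambda)^{1/3}\rfloor,\qquad m=\frac\mu{bN^2}.$$
We choose the absolute constants $B\ge1$, $\mu\le1$, $c_1\le1$ and $C_0$ in this order. Until the concluding paragraph, $c$ and $C$ do not depend on them. A large $C_0$ makes $d$ as large as we wish, and ensures $\lambda\ge\max\{B,26\}$ and $\lambda\le N\le d$. In particular, $b\le1\le bN$.

Define a continuous rate profile by
$$\psi(s)=\begin{cases}0,&s\le-\lambda-1,\\4,&-\lambda\le s\le-3,\\b/(1+bs),&s\ge0,\end{cases}$$
with linear interpolation in the two gaps. It is $4$-Lipschitz, is nonincreasing on $[-\lambda,\infty)$, and has slope at most $-1$ on $[-3,0]$.

Let $\varphi(s)=\exp\int_0^s\psi$. Then $\varphi$ is nondecreasing, $\varphi\ge e^{-4\lambda-4}$, and
$$\varphi(s)=1+bs\ \ (s\ge0),\qquad\varphi'(s)+|\varphi''(s)|\le Ce^{4s}\ \ (\text{a.e. }s<0),\qquad\varphi'\ge c\ \text{ on }[-3,-1]. \tag{10}$$
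We use groups $j=-N,\dots,3N+4$ and a reservoir $*$, with masses
$$x_j(t)=m\alpha_j\varphi(t-j),\qquad x_*(t)=1-\sum_jx_j(t).$$
Here $\alpha_j\ge1$ is the smallest factor that makes $d\,x_j(0)$ an even integer. Since $m\ge(\mu/B)d^{-2/3}$, we have $d\,m\varphi(-j)\ge(\mu/B)e^{-4}d^{1/6}$. For large $d$, it follows that
$$1\le\alpha_j\le1+\frac1{20\log(5N)} . \tag{11}$$
Take $y=\log x$, so that $\gamma_j(t)=\psi(t-j)$. The carriers are $j_k=k+4$.

**The reservoir.** By (10) and $bN\ge1$, we have $\sum_jx_j\le CmbN^2=C\mu$. Thus $x_*\ge\frac12$ for small $\mu$. Likewise,
$$|x_*'|\le Cm(1+bN)\le C\mu/N,\qquad|x_*''|\le Cm\le C\mu/N .$$
Hence $|\gamma_*|+|\gamma_*'|\le C\mu/N$. The reservoir's term in (R3) therefore has absolute value at most
$$C(\mu/N)^2\,\omega(u-t)\le C\mu\,m\,\omega(u-t). \tag{12}$$

**Conditions (R1), (R2) and (R4).** Condition (R4) holds by construction. Condition (R1) follows from the reservoir bounds, $0\le\psi\le4$ and $\sum_j|\psi'(t-j)|\le C$. For $t\in[k,k+\frac12]$ we have $t-j_k\in[-4,-\frac72]$. So $x_{j_k}(t)$ is within a constant factor of $m$, and $x_{j_k}(t)/x_{j_{k+1}}(t)\ge e^4/1.05>50$. This is (R2).

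**Condition (R3).** Since $\varphi'\le C$, we have $W\le Cm$. By (12), with $\mu$ small, it suffices to prove
$$Z:=\operatorname{sgn}(u-t)\sum_j\alpha_j\big(\psi(t+r-j)-\psi(u+r-j)\big)\varphi'(u-j)\ge c\,\omega(u-t).$$

*Case 1: $u\le t+\lambda/2$.* Every index $j\le\min\{t,u\}+\lambda$ contributes a nonnegative amount to $Z$, because both arguments of $\psi$ are at least $-\lambda$. One of these indices has $u-j\in[-\frac52,-\frac32)$. By (10) and the slope of $\psi$ on $[-3,0]$, it contributes at least $c\,\omega(u-t)$.

The remaining indices have $u-j<-\lambda/2$. By (10), their total contribution has absolute value at most $Ce^{-2\lambda}\omega(u-t)$. The claim follows for large $\lambda$.

*Case 2: $u>t+\lambda/2$.* By (10), the indices $j>u$ contribute at least $-C$. For $j\le u$ we have $\varphi'(u-j)=b$. Comparing with an integral and using (11),
$$\sum_{-N\le j\le u}\alpha_j\psi(u+r-j)\le\max_j\alpha_j\cdot\big(1+\log(1+4bN)\big)\le4+\log(1+bN).$$
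Now consider $\sum_{-N\le j\le u}\alpha_j\psi(t+r-j)$. The indices $j\le t$ contribute at least
$$\sum_{i=0}^N\psi(i+2)\ge\log(1+bN)-2 .$$
There are also at least $\lambda/2-5$ indices in $[t+4,t+\lambda/2]$, and each contributes at least $4$. Altogether,
$$Z\ge b(2\lambda-26)-C\ge B-C\ge1$$
for a suitable choice of $B$.

**Conclusion.** We have built a $K$-relay with an absolute constant $K$. For small $c_1$,
$$\frac{m\tau}N=\frac{\mu\lambda\tau}{BN^3}\ge\frac\mu{Bc_1^3}\ge C_K .$$
The carriers $j_{2N},\dots,j_{3N}$ have total final mass at least $m\sum_{i=0}^{N-4}bi\ge c\mu$. Lemma 6 now gives $S(\varepsilon)\ge c\min\{1,2^N\varepsilon\}$. Since $\tau\ge\log^2d$, we have $N\ge cE$. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Theorem 5

**Construction.** We use four groups. Groups $1$ and $2$ have $2\lfloor d/6\rfloor$ coordinates each. The remaining coordinates are divided as evenly as possible between groups $3$ and $4$. Let $x(0)$ be the vector of relative group sizes, and let $y(0)=\log x(0)$. Then (R4) holds for the carriers $1,2$, and every $x_j(0)\ge1/9$.

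Put $m=\mu/N^3$ and $t_0=\frac1{12}\log(1/m)$, where $\mu$ is a small absolute constant. Assume $N\ge N_0$, with $N_0=N_0(\mu)$ large enough that $t_0+1\le N$. With $\beta$ as in the proof of Lemma 6, define
$$y_i(t)=y_i(0)-12t+\beta(t-t_0)\Big[12(t-t_0)+3(-1)^i\cos\big(\pi(t-\tfrac14)\big)\Big],\qquad i=1,2,$$
and let $\gamma_3(t)=(5N-t)/N^2$ and $\gamma_4=0$. Group $3$ is the clock. The carrier $j_k\in\{1,2\}$ has the same parity as $k$. Until the concluding paragraph, $c$ and $C$ do not depend on $\mu$.

**Conditions (R1) and (R2).** The rates and their derivatives are bounded by absolute constants, which gives (R1). The normalizer $\sum_je^{y_j}$ stays between two positive constants. Hence $x_3,x_4\ge c$ at all times, and $cm\le x_1,x_2\le Cm$ for $t\ge t_0$. On $[k,k+\frac12]$ we have $x_{j_k}/x_{j_{k+1}}\ge e^{3\sqrt2}>50$. This gives (R2).

**Condition (R3).** We use the identity $x_i'=x_i\sum_jx_j(\gamma_i-\gamma_j)$. Since $\gamma_3\ge1/N$, it gives $x_3'\ge c/N$ before time $t_0$ and $x_3'\ge c/N-Cm$ afterwards. For small $\mu$, the clock therefore contributes at least
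$$c|u-t|/N^3=(c/\mu)\,m|u-t|$$
to the left side of (R3). Group $4$ contributes nothing.

Suppose $u>t_0$. Then $|x_1'(u)|,|x_2'(u)|\le Cm$. So $W(t,u)\le Cm$, and groups $1$ and $2$ contribute at least $-Cm|u-t|$. For small $\mu$ the clock dominates, and (R3) holds.

Suppose $u\le t_0$. For $i=1,2$ we then have $\gamma_i(u+r)=-12$ and $x_i'(u)\le0$. The bracket in the definition of $y_i$ is nonnegative for $t\ge t_0+\frac14$, and its derivative is at least $12-3\pi>2$. Thus $\gamma_i+12$ is nonnegative everywhere, vanishes up to time $t_0+\frac14$, and exceeds $2$ after time $t_0+\frac12$. It follows that group $i$ contributes
$$\big(\gamma_i(t+r)+12\big)\,|x_i'(u)|\ge0 .$$
This is at least $2|x_i'(u)|$ whenever $J(t)\ne\emptyset$. Adding the clock term gives (R3).

**Conclusion.** Fix $\mu$ and $N_0$. The hypothesis $m\tau\ge C_KN$ holds whenever $N\le N_1:=\lfloor c_2\tau^{1/4}\rfloor$, for an absolute constant $c_2>0$. Lemma 6 gives
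$$S(\varepsilon)\ge cN^{-3}\min\{1,2^N\varepsilon\}\qquad\text{for }N_0\le N\le N_1 .$$
If $N_1<N_0$, then $\tau$ is bounded, and the theorem follows by taking $F=0$, which gives $S(\varepsilon)\ge\varepsilon$.

Otherwise take $N=\min\{N_1,\ N_0+\lceil\log_2(1/\varepsilon)\rceil\}$. Then $N^{-3}\ge c\log^{-3}(1/\varepsilon)$, which settles the case $2^N\varepsilon\ge1$. If $2^N\varepsilon<1$, then $N=N_1$, and $N^{-3}2^N\varepsilon\ge c\,\varepsilon e^{c\tau^{1/4}}$. ∎
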